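# Minimax Regret for Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit learning in two-sided markets with $N$ players and $K$ arms, where utilities are linear in $d$-dimensional arm contexts and each player is compared with its optimal stable match. For stochastic contexts, Lin, Mauras, Perchet and Merlis (2026) proved a regret bound of order $Nd^2\log^2T/\Delta_{\min}^2$. Under the same assumptions, we reduce the leading term to $Nd\log T/\Delta_{\min}^2$ and show that it is minimax optimal up to a universal constant for long horizons. The main tool is an exploration rule that gradually forgets its samples, while the estimator keeps all of them. When near-ties have bounded density, the same tool gives regret $O(T^{2/3})$, which closes the logarithmic gap to the known lower bound. For adversarial contexts, we lower the best achievable approximate stable regret from $\tilde O(T^{2/3})$ to $\tilde O(\sqrt T)$ at the same approximation ratio, and we prove that this exponent is optimal.

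## 1 Introduction

Stable matching is the standard model for assigning workers to jobs or students to schools when both sides have preferences. If the preferences are known and strict, deferred acceptance finds the stable matching that is best for the proposing side (Gale and Shapley, 1962). On an online platform, workers often discover their preferences only by doing jobs. This leads to a bandit problem in which workers are players and jobs are arms (Das and Kamenica, 2005; Liu et al., 2020).

Jobs also change from day to day. Lin et al. (2026) therefore describe each arm by a fresh context vector in every round, and each player by a fixed unknown linear utility. Learning is harder than in a linear bandit, because a small error about one player can cost another player its partner. Their algorithm BARB handles i.i.d. contexts without any condition on the covariance, at the price of a regret that grows as $\log^2T$. They obtain $\log T$ only when the covariance is well conditioned. For adversarial contexts, they obtain $\tilde O(T^{2/3})$ against an approximate benchmark.

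The two logarithms have different sources. One pays for confidence, and the other for the growth of the Gram matrix through many scales. We show that for i.i.d. contexts these costs can be added, whereas for non-stationary contexts their product is unavoidable.

### 1.1 Main Contributions

**Optimal Gap-Dependent Regret.** Without knowing the gap or the context distribution, our first algorithm has regret $O\big(Nd(\log T+\log K\log(2/\Delta_{\min}))/\Delta_{\min}^2\big)$ (Theorem 3.1). A lower bound matches the leading term in $N$, $d$, $T$ and the gap simultaneously (Theorem 3.2).

**Exact Rate with Near-Ties.** A second algorithm needs neither the gap nor the horizon. It has regret $O(T^{2/3})$ under the linear CDF condition of Lin et al. (2026), so the minimax order in $T$ is exactly $T^{2/3}$ (Theorem 3.3 and Corollary 3.4).

**Square-Root Regret with Adversarial Contexts.** The approximate regret has a gap threshold $\Delta$ and a stability tolerance $\varepsilon$. We replace the term $\Delta T$ in the known bound by $\sqrt T+\varepsilon T$, and show that each remaining term is necessary (Theorems 3.2, 4.1 and 4.2).

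The table gives leading terms for long horizons. The factors of $N$ and $d$ for BARB come from Appendix B of Lin et al. (2026). The last row fixes the market size and dimension, takes $\varepsilon\le\Delta/2$, and omits logarithms.

| Contexts | Lin et al. (2026) | This paper | Lower bound |
|---|---|---|---|
| i.i.d., gap $\Delta$ | $Nd^2\log^2T/\Delta^2$ | $Nd\log T/\Delta^2$ | $Nd\log T/\Delta^2$ (new) |
| i.i.d., linear CDF | $Nd^2T^{2/3}\log^{4/3}T$ | $(Nd\log K)^{1/3}T^{2/3}$ | $T^{2/3}$ (Lin et al., 2026) |
| adversarial | $\Delta^{-2}+\Delta T$ | $\Delta^{-2}+\sqrt T+\varepsilon T$ | the same, if $\Delta\ge T^{-1/3}$ (new) |

### 1.2 Related Work

**Bandit Learning in Matching Markets.** In static markets, player-optimal regret $O(K\log T/\Delta^2)$ is achievable (Kong and Li, 2023). Some player must suffer $\Omega(N\log T/\Delta^2)$, because the other players explore its arm (Sankararaman et al., 2021). Our gap lower bound builds on this effect, which Xu et al. (2026) characterize asymptotically for serial dictatorships. In contextual markets, the logarithmic bounds of Li et al. (2022) and Parikh et al. (2024) require a uniform gap and an eigenvalue condition.

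The closest work is Lin et al. (2026). We take from it the model, both regret notions, and the idea of shrinking a candidate gap after too many ambiguous rounds. For markets with ties, Lin et al. (2025) introduced deferred acceptance on replicated arms and analyzed it by counting the vertices of a tree. Lemma D.1 sharpens their argument by one replica.

**Linear Bandits and Selective Sampling.** Sampling a context when its Mahalanobis norm is large is a classical rule (Cesa-Bianchi et al., 2009). So is keeping the design independent of the rewards to obtain dimension-free confidence widths (Auer, 2002; Chu et al., 2011). Experimental designs for random contexts are studied by Ruan et al. (2021), Zanette et al. (2021) and Camilleri et al. (2021). Russac et al. (2019) discount the Gram matrix to track a drifting parameter. Our parameters are fixed, and discounting serves only to schedule exploration. Contexts of geometrically increasing scale, which we use in the non-stationary lower bound, appear in Li et al. (2019).

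## 2 Problem Formulation

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K,T\ge2$. Logarithms are natural unless a base is shown, and $\|x\|_A^2=x^\top Ax$. Constants in $O(\cdot)$ are universal unless stated otherwise.

### 2.1 Preference Structure

Each arm $a_j$ has a known strict order $\succ_{a_j}$ on the players. In round $t$ the platform sees contexts $X_t=(x_1(t),\dots,x_K(t))$ in $\mathbb R^d$ and chooses a matching $\mu_t$, which may be partial. The utilities are
$$U_{ij}(t)=\theta_i^\top x_j(t),$$
with $\theta_i$ unknown. A player matched to $a_j$ receives $y_i(t)=U_{ij}(t)+\epsilon_{ij}(t)$, and an unmatched player receives $0$.

**Assumption 1.** $\|x_j(t)\|_2\le1$ and $\|\theta_i\|_2\le1/2$.

**Assumption 2.** The noise variables are i.i.d., centered and $1$-subgaussian. Those of round $t$ are independent of the past and of $(X_t,\mu_t)$.

After rescaling, these are the assumptions of Lin et al. (2026).

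### 2.2 Matching and Stability

Let $\varepsilon\ge0$. A matching $\mu$ of all the players is *$\varepsilon$-stable* for $U$ if no pair satisfies both $p_i\succ_{a_j}\mu(a_j)$ and $U_{ij}>U_{i\mu(i)}+\varepsilon$. Here a free arm prefers any player to staying free. Let $U_i^\varepsilon(t)$ be the largest utility of $p_i$ in an $\varepsilon$-stable matching for $U(t)$. The *optimal stable share* is $U_i^*(t)=U_i^0(t)$.

For a matrix $W$, let $\mathrm{GS}(W)$ be the output of player-proposing deferred acceptance. Put
$$\delta(W)=\min_i\min_{j\ne j'}|W_{ij}-W_{ij'}|,\qquad \delta_{\min}(t)=\delta(U(t))\le1 .$$

**Fact 1.** If $\|W-U\|_{\max}\le\gamma$, then $|\delta(W)-\delta(U)|\le2\gamma$. If also $\delta(W)>2\gamma$, then $W$ and $U$ induce the same strict rankings, so $\mathrm{GS}(W)=\mathrm{GS}(U)$ gives every player its optimal stable share.

### 2.3 Regret Definition

The player-optimal stable regret of $p_i$ is
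$$Reg_i(T)=\mathbb E\sum_{t=1}^T\big(U_i^*(t)-y_i(t)\big).$$
Each round contributes at most $1$ in conditional expectation.

## 3 Contextual Matching Markets with Stochastic Contexts

In this section the $X_t$ are i.i.d. with an unknown law $\mathcal D$, independently of the noise. Contexts within a round may be correlated. Write $F(\Delta)=\mathbb P(\delta_{\min}<\Delta)$.

**Definition 1** (Minimum Preference Gap; Lin et al., 2026).
$$\Delta_{\min}=\sup\Big\{\Delta>0:F(\Delta)\le\frac{\log T}{T\Delta^2}\Big\}.$$

Note that $\Delta_{\min}\le1$, and that every $\Delta<\Delta_{\min}$ satisfies the inequality.

### 3.1 Batched Exploration with Forgetting

Both algorithms of this section use the following sampler. It keeps two matrices per player: $A_i$ decides when to explore, and $V_i$ is used for estimation. Given a parameter $m$, we say that $X=(x_j)_j$ *triggers* $A=(A_i)_i$ if $\|x_j\|^2_{A_i^{-1}}>1/m$ for some pair $(i,j)$.

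> **Algorithm 1: Forgetting sampler $\mathrm{FS}(\lambda,m,q)$**
>
> **Input:** $m\ge\lambda\ge1$, $q\in(0,1]$, and a fixed division of time into windows.
>
> 1. Initialize $A_i=V_i=\lambda I$ for all $i$.
> 2. If $X_t$ triggers $A$, *explore*: match only the lexicographically first triggering pair $(i,j)$, and add $x_jx_j^\top$ to both $A_i$ and $V_i$.
> 3. At the end of window $r$, denote the current $A$ by $A^{(r)}$, and then *discount*: $A_i\leftarrow qA_i$ for all $i$.
> 4. Estimate $\hat\theta_i=V_i^{-1}\sum xy$, summing over the exploration samples $(x,y)$ of $p_i$ only. Set $\hat U_{ij}=\hat\theta_i^\top x_j$.

Throughout this section, $L=\log(2^{13}NK)=\Theta(\log K)$.

> **Algorithm 2: Batched exploration with forgetting**
>
> For $b=1,2,\dots$, until round $T$:
>
> 1. Set $\gamma_b=2^{-b}$ and $B_b=200\,Nd\,4^b(bL+\log T)$.
> 2. Start a fresh $\mathrm{FS}(L,\,9L/\gamma_b^2,\,1-1/L)$ with windows of lengths $2,4,8,\dots$
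> 3. When the sampler does not explore, play $\mathrm{GS}(\hat U)$, and *flag* the round if $\delta(\hat U)\le2\gamma_b$.
> 4. End the batch once it has at least $80B_b$ flagged rounds.

### 3.2 Theoretical Analysis

**Theorem 3.1** (Upper Bound for Stochastic Contexts). *For every player and every $\Delta\in(0,1]$, Algorithm 2 satisfies*
$$Reg_i(T)=O\left(\frac{Nd\,\big(\log T+\log K\log(2/\Delta)\big)}{\Delta^2}+TF(\Delta)\right).$$
*In particular,*
$$Reg_i(T)=O\left(\frac{Nd\,\big(\log T+\log K\log(2/\Delta_{\min})\big)}{\Delta_{\min}^2}\right).$$

*Proof Sketch.* A determinant argument bounds the explorations of batch $b$ by $B_b$. The exploration threshold does not involve $T$, so on its own it gives only constant confidence.

Forgetting supplies the remaining confidence. If a context would have triggered none of the last $k$ windows, then each of them left a separate amount of information about it in $V_i$. Its error probability is then at most $4^{-k}$. Otherwise it would have triggered a recent window. By stationarity, the probability of this is at most the exploration frequency of that window. Window lengths grow only as $2^k$, so the expected number of errors is at most a constant times the expected number of explorations. Appendix A gives the full proof. ∎

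**Remark 3.1.** The bound saves at least a factor $d$ over BARB at every horizon where either bound is informative. Indeed, both exceed $T$ unless $\Delta_{\min}>\sqrt{\log T/T}$. In that case, $K$ utilities in $[-\frac12,\frac12]$ are $\sqrt{\log T/T}$-separated with positive probability. Hence $\log K$ and $\log(2/\Delta_{\min})$ are both $O(\log T)$.

### 3.3 Matching Regret Bounds

**Theorem 3.2** (Lower Bound). *Let $2\le N\le K$, $d\ge4$ and $0<\Delta\le1/(200K^2)$. Let $J$ be an integer with $1\le J\le\log_4\frac1{12\Delta}$. For every policy there is an instance in which $\delta_{\min}(t)>\Delta$ always, the contexts are independent and have a fixed law within each of $J$ consecutive phases, and*
$$\max_iReg_i(T)\ge\frac{(N-1)(d-3)J}{306\,\Delta^2}\,\log\frac{T\Delta^3}{Nd^2J^2}.$$

The proof is in Appendix B. For $J=1$ the contexts are i.i.d. and $\Delta_{\min}\ge\Delta$. In this parameter range, the minimax regret over i.i.d. instances with $\Delta_{\min}\ge\Delta$ is therefore
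$$\Theta\big(Nd\log T/\Delta^2\big)$$
as soon as $T\ge(Nd^2/\Delta^3)^2$ and $\log T\ge\log K\log(2/\Delta)$. The largest $J$ gives $\Omega(Nd\log T\log(1/\Delta)/\Delta^2)$ for long horizons. Thus Theorem 3.1 cannot hold without stationarity.

When near-ties have bounded density, Theorem 3.1 leaves a factor $\log^{1/3}T$. To remove it, we let the amount of exploration follow an observable measure of uncertainty.

The next algorithm works in epochs. Given any $X$, each completed epoch either *votes* for a matching or abstains. A counter in the style of Page (1954) tracks recent votes. It starts from $s_1(X)=0$, and
$$s_{e+1}(X)=\begin{cases}s_e(X)+1&\text{if epoch $e$ votes on }X,\\ \max\{s_e(X)-1,0\}&\text{otherwise.}\end{cases}$$
The uncertainty of $X$ is $\rho_e(X)=16^{-s_e(X)}$.

> **Algorithm 3: Anytime exploration with votes**
>
> Epoch $e=1,2,\dots$ has two halves of $n_e=2^{e-1}$ rounds each.
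>
> 1. Over the first half, compute $\hat R_e=\sum_t\rho_e(X_t)$. Let $h_e$ be the least element of $\{1,2,4,\dots\}$ that is at least $\hat R_e/(128Nd)$. Note that $h_e\le n_e$.
> 2. Over the second half, run a fresh $\mathrm{FS}(1,1,\frac12)$ with $h_e$ equal windows. Store its final $V_i$ and $\hat\theta_i$.
> 3. The epoch *covers* $X$ if $\|x_j\|^2_{V_i^{-1}}\le4/h_e$ for all $i,j$. It votes for $\mathrm{GS}(\hat U)$ if it covers $X$ and $\delta(\hat U)>2\gamma_e$, where $\gamma_e=4\sqrt{L/h_e}$.
> 4. In each non-exploration round of epoch $e$, find the largest $z\le e$ with $s_z(X_t)=0$. Play a matching with the most votes on $X_t$ from epochs $z,\dots,e-1$, or any matching if $z=e$.

**Theorem 3.3** (Anytime Upper Bound). *Let $S=Nd\log K$ and $\Psi(n)=\inf_{\Delta>0}\{S/\Delta^2+nF(\Delta)\}$. For every player and every $T$, Algorithm 3 satisfies*
$$Reg_i(T)=O\Big(\sum_{e=1}^{\lfloor\log_2(T+1)\rfloor}\Psi(2^e)\Big).$$

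**Corollary 3.4.** *Algorithm 3 has regret $O(S\log T/\Delta_{\min}^2)$. If $F(\Delta)\le c\Delta$ for all $\Delta\le\Delta_0$, it also satisfies*
$$Reg_i(T)=O\big(S^{1/3}(cT)^{2/3}+S\log T/\Delta_0^2\big).$$

Both proofs are in Appendix C. Theorem 3.3 of Lin et al. (2026) shows that, for $N=K=3$, $d=4$ and suitable fixed $c,\Delta_0$, every policy has regret $\Omega(T^{2/3})$ for some player on some instance of this class. The dependence on $T$ in the corollary is therefore exact.

## 4 Contextual Matching Markets with Adversarial Contexts

We now allow an adversary to choose $X_t$ after seeing all earlier rounds.

### 4.1 Approximate Regret

When utilities are tied, the optimal stable shares may not be jointly attainable. For $0\le\varepsilon<\Delta\le1$, Lin et al. (2026) therefore define
$$Reg_i^{\alpha,\Delta}(T)=\mathbb E\sum_{t=1}^T\Big(U_i^*(t)\mathbf 1\{\delta_{\min}(t)>\Delta\}+\alpha U_i^\varepsilon(t)\mathbf 1\{\delta_{\min}(t)\le\Delta\}-y_i(t)\Big).$$
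They prove a bound of order $(\Delta-\varepsilon)^{-2}\log^2T+(\Delta+\varepsilon)T$, which is at least of order $T^{2/3}$ for every choice of parameters. Their theorem accepts any approximation oracle, and they instantiate it with the ratio
$$\alpha=1/\lfloor\log_2N+2\rfloor .$$
We fix this ratio. It is optimal up to a constant factor even when utilities are known (Lin et al., 2025).

### 4.2 Exploration in a Spare Slot

Let $M=\lfloor\log_2N\rfloor+1$, so that $\alpha=1/(M+1)$. The procedure $\mathrm{Rep}(W,\tau)$ of Lin et al. (2025) works as follows:

- Create copies $(j,1),\dots,(j,M)$ of each arm $a_j$, all with the order $\succ_{a_j}$.
- Let $p_i$ rank the copies by decreasing $W_{ij}-r\tau$, breaking ties by smaller $r$ and then smaller $j$.
- Run player-proposing deferred acceptance, and return the matchings $\nu_1,\dots,\nu_M$ formed by the copies of each index.

The original analysis uses $M+1$ copies. We show that $M$ suffice, which leaves one slot of the lottery free for exploration.

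Let $\lambda=d\log(1+T)+2\log(NT)$. Let $V_i$ and $\hat\theta_i$ be the $\lambda$-regularized Gram matrix and ridge estimate from all past samples of $p_i$.

> **Algorithm 4: Exploration in a spare slot**
>
> In each round compute
> $$\hat U_{ij}=\hat\theta_i^\top x_j,\qquad w_{ij}=2\sqrt\lambda\,\|x_j\|_{V_i^{-1}},\qquad \bar U_{ij}=\max\{\hat U_{ij}+w_{ij},0\}.$$
> Let $P=\{(i,j):\bar U_{ij}>0\}$, $w=\max_{i,j}w_{ij}$, and $v=\max_Pw_{ij}$, with $v=0$ if $P=\emptyset$.
>
> 1. If $w>(\Delta-\varepsilon)/4$, match only one pair of width $w$.
> 2. Otherwise, if $\delta(\hat U)>\varepsilon+2w$, play $\mathrm{GS}(\hat U)\cap P$.
> 3. Otherwise, compute $(\nu_1,\dots,\nu_M)=\mathrm{Rep}(\bar U,\varepsilon+2v)$. Let $\nu_0$ consist of one pair in $P$ of width $v$, if any. Play $\nu_r\cap P$ with $r$ uniform on $\{0,\dots,M\}$.

The restriction to $P$ is there to handle negative utilities.

### 4.3 Theoretical Analysis

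**Theorem 4.1** (Upper Bound for Adversarial Contexts). *Let $T_\Delta\le T$ be the expected number of rounds with $\delta_{\min}(t)\le\Delta$. For every player, Algorithm 4 satisfies*
$$Reg_i^{\alpha,\Delta}(T)\le O\left(\frac{Nd\lambda}{(\Delta-\varepsilon)^2}\log\frac2{\Delta-\varepsilon}\right)+\min\left\{6\lambda\sqrt{\frac{NT_\Delta}\alpha},\ \frac{\Delta-\varepsilon}2T_\Delta\right\}+\varepsilon T_\Delta .$$
*In particular, if $\varepsilon=0$ and $\Delta\ge T^{-1/4}$, the regret is $\tilde O(\sqrt T)$ for fixed $N$ and $d$.*

*Proof Sketch.* A determinant argument counts the rounds of step 1. A round of step 3 loses at most $\varepsilon+2v$, and it samples a pair of width $v$ with probability $\alpha$. The widths therefore keep shrinking while the lottery is in use. The elliptical potential lemma bounds their sum by $\tilde O(\sqrt T)$. Appendix D gives the full proof. ∎

**Theorem 4.2** (Lower Bound). *Let $N\ge10$, $T\ge N$ and $\varepsilon\le1/2$. For every policy there is an instance with constant contexts such that*
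$$\max_iReg_i^{\alpha,\Delta}(T)\ge\max\big\{\alpha^2\sqrt{NT}/8,\ \alpha\varepsilon T/2\big\}.$$

The proof is in Appendix E.

**Remark 4.1.** The two regret notions agree whenever $\delta_{\min}(t)>\Delta$ for all $t$. We may therefore apply Theorem 3.2 with gap $\max\{\Delta,CT^{-1/3}\}$, for a large constant $C=C(N,d)$. Fix $K\ge N\ge10$ and $d\ge4$. For $T^{-1/3}\le\Delta\le1$ and $\varepsilon\le\Delta/2$, the minimax approximate regret is then
$$\tilde\Theta\big(\Delta^{-2}+\sqrt T+\varepsilon T\big).$$
In particular, the rate $T^{2/3}$ cannot be improved under the coupling $\varepsilon=\Delta/2$ suggested by Lin et al. (2026). The gain appears for smaller $\varepsilon$, including exact stability.

## 5 Conclusions and Discussions

For i.i.d. contexts, we determined the long-horizon minimax regret in the gap regime, and its exact order in $T$ under the linear CDF condition. For adversarial contexts, we determined the dependence on $T$, $\Delta$ and $\varepsilon$ up to logarithms.

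Three questions remain open. We do not know whether the additive term $\log K\log(2/\Delta)$ in Theorem 3.1 is needed. We have no matching lower bound for the dependence on $N$ and $d$ in the $T^{2/3}$ rate. The optimal dependence on $d$ against an adaptive adversary is also unknown. Our algorithms are centralized, and their constants were chosen to simplify the proofs.

## A Proof of Theorem 3.1

Call a non-exploration round of batch $b$ *inaccurate* if $\|\hat U-U\|_{\max}>\gamma_b$. By Fact 1, a round has zero regret unless it explores, is inaccurate, or is flagged. A batch has at most $80B_b+1$ flagged rounds. By Lemma A.2 below, its expected regret given the history at its start is thus at most $86B_b$.

Let $b^*$ be the least $b$ with $4\gamma_b<\Delta$ and $B_b\ge TF(\Delta)$. For $b\ge b^*$, an accurate flagged round has $\delta_{\min}\le4\gamma_b<\Delta$. The conditional expected number of flags is therefore at most $4B_b+TF(\Delta)\le5B_b$. By Markov's inequality, such a batch is followed by another with conditional probability at most $1/16$.

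Since $4\le B_{b+1}/B_b\le8$,
$$Reg_i(T)\le86\Big(\sum_{b\le b^*}B_b+\sum_{k\ge1}16^{-k}8^kB_{b^*}\Big)=O(B_{b^*}).$$
We have $b^*\ge3$ because $\Delta\le1$. By minimality, either $2^{b^*-1}\le4/\Delta$ or $B_{b^*-1}<TF(\Delta)$. Together with $B_{b^*}\le8B_{b^*-1}$, this proves the first bound. For the second, take $\Delta=\Delta_{\min}/2$, so that $TF(\Delta)\le\log T/\Delta^2$. ∎

The lemmas use the fact that, for $A\succ0$ and $c>0$, the inequality $\|x\|^2_{A^{-1}}\le1/c$ is equivalent to $A\succeq c\,xx^\top$.

**Lemma A.1** (Properties of the Sampler). *Run $\mathrm{FS}(\lambda,m,q)$. Parts (a) and (b) hold for arbitrary contexts, and parts (c) and (d) in the stochastic setting.*

*(a) At any time when at most $r$ discounts have occurred, the number of explorations so far is at most $4Ndm\big(1+\log(m/\lambda)+r\log(1/q)\big)$.*

*(b) At all times, $V_i=A_i+(1-q)\sum_rA_i^{(r)}$, where the sum is over the windows already discounted.*

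*(c) Suppose window $r$ has length $\ell_r$ and contains $Z_r$ explorations. If $X\sim\mathcal D$ is independent of the first $r$ windows, then $\mathbb P(X\text{ triggers }A^{(r)})\le\mathbb EZ_r/\ell_r$.*

*(d) Condition on all contexts. For any fixed time, player $p_i$, vector $x$ and $u>0$, with probability at least $1-2\exp(-u)$,*
$$|x^\top(\hat\theta_i-\theta_i)|\le\|x\|_{V_i^{-1}}\big(\sqrt\lambda/2+\sqrt{2u}\big).$$

*Proof.* (b) The difference $V_i-A_i$ starts at zero. It changes only at discounts, and the $r$-th discount adds $(1-q)A_i^{(r)}$ to it.

(a) Suppose $p_i$ has explored $k$ times. Each of these explorations multiplies $\det A_i$ by more than $1+1/m$, and each discount multiplies it by $q^d$. By (b) and the AM–GM inequality, $\det A_i\le\det V_i\le(\lambda+k/d)^d$. Hence
$$\frac k{2m}\le k\log\Big(1+\frac1m\Big)\le d\log\Big(1+\frac k{d\lambda}\Big)+dr\log\frac1q .$$
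With $y=k/(dm)$ and $m\ge\lambda$, this gives $y/2\le\log(1+y)+\log(m/\lambda)+r\log(1/q)$. Now use $\log(1+y)\le1+y/4$ and sum over the players.

(c) The matrices $A_i$ only increase within a window. If $X$ triggers $A^{(r)}$, it therefore triggers the tuple in force at the start of each round $t$ of that window. Both $X$ and $X_t$ have law $\mathcal D$ and are independent of that tuple. So the probability in question is at most $\mathbb P(\text{round }t\text{ explores})$. Average over $t$.

(d) The exploration decisions depend only on the contexts. After conditioning, the sampled vectors $x_s$ are thus fixed, and their noises $\epsilon_s$ are independent. Write
$$x^\top(\hat\theta_i-\theta_i)=\sum_s(x^\top V_i^{-1}x_s)\,\epsilon_s-\lambda x^\top V_i^{-1}\theta_i .$$
The sum is subgaussian with variance proxy $\sum_s(x^\top V_i^{-1}x_s)^2\le\|x\|^2_{V_i^{-1}}$. Since $V_i\succeq\lambda I$, the last term has absolute value at most $\sqrt\lambda\,\|x\|_{V_i^{-1}}/2$. ∎

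**Lemma A.2.** *Given the history at its start, batch $b$ has at most $B_b$ explorations, and at most $4B_b$ inaccurate rounds in expectation.*

*Proof.* Let the sampler run for $T$ rounds without stopping. The batch is a prefix of this run, so it suffices to bound the counts for the run. There are at most $\log_2T$ discounts, and $\log(1/q)\le2/L$. By Lemma A.1(a), the number $Z$ of explorations satisfies
$$Z\le36\,Nd\,4^b\big(L(1+\log9+b\log4)+2\log_2T\big)\le B_b-1 .$$

Fix a round $t$ in window $r$. Let $\kappa_t\in\{0,\dots,r-1\}$ be the largest $k$ such that $X_t$ triggers none of $A^{(r-1)},\dots,A^{(r-k)}$. Set $Z_0=1$. Then
$$\mathbb P(\kappa_t=k)\le2^{-(r-k-1)}\,\mathbb EZ_{r-k-1}.\tag{1}$$
This is trivial for $k=r-1$. For smaller $k$, the context $X_t$ triggers $A^{(r-k-1)}$, and Lemma A.1(c) applies.

Now condition on contexts for which round $t$ does not explore and $\kappa_t=k$. For all $i,j$, Lemma A.1(b) gives $V_i\succeq m(1+k/L)\,x_jx_j^\top$. Since $m=9L/\gamma_b^2$, this means
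$$\|x_j\|_{V_i^{-1}}\le\frac{\gamma_b}{3\sqrt{L+k}} .$$
Apply Lemma A.1(d) with $u=L+2k$, and note that $\sqrt L/2+\sqrt{2u}\le3\sqrt{L+k}$. By a union bound, the round is inaccurate with conditional probability at most $2NK\exp(-L-2k)\le4^{-k}$.

Combining this with (1), the expected number of inaccurate rounds is at most
$$\sum_r2^r\sum_{k=0}^{r-1}4^{-k}\,2^{-(r-k-1)}\,\mathbb EZ_{r-k-1}=2\sum_r\sum_{k=0}^{r-1}2^{-k}\,\mathbb EZ_{r-k-1}\le4(1+\mathbb EZ)\le4B_b .$$
Here $r$ ranges over the windows that meet the run. ∎

## B Proof of Theorem 3.2

Let $g=3\Delta$, $D=d-3$ and $Q=T\Delta^3/(Nd^2J^2)$. The hypotheses give $g\le1/(64K^2)$ and $4^Jg\le1/4$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The noise is standard Gaussian, and every arm has the order $p_1\succ\dots\succ p_N$.

**Contexts.** Split the rounds into $J$ phases, each of length at least $\lfloor T/J\rfloor$. Each round has an independent type $l_t$, uniform on $\{1,\dots,D\}$. In phase $k$, set
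$$x_j=\tfrac12\big(\tfrac jK\mathbf e_1+\tfrac{j^2}{K^2}\mathbf e_2\big)\quad(j<K),\qquad x_K=\tfrac12\big(\mathbf e_3+4^{k-J}\mathbf e_{3+l_t}\big).$$

**Base instance.** Let $c_i=(i+\frac14)/K$, and let the first two coordinates of $\theta_i$ be $(c_i/4,-1/8)$. For $j<K$,
$$U_{ij}=\frac{c_i^2}{16}-\frac{(4(i-j)+1)^2}{256K^2}.$$
For fixed $i$, the numbers $|4(i-j)+1|$ are distinct odd integers. These utilities are therefore separated by at least $1/(32K^2)\ge2g$. For $i<N$, the largest is $u_i:=U_{ii}\in(0,1/16)$.

Let the third coordinate of $\theta_i$ be $2(u_i-g)$ for $i<N$, and $1/3$ for $i=N$. All other coordinates are zero. Then $U_{iK}=u_i-g$ for $i<N$. Also $U_{NK}=1/6$, while $U_{Nj}\le(9/8)^2/16<1/12$ for $j<K$.

**Alternatives.** For $i<N$, $l\le D$ and $k\le J$, instance $(i,l,k)$ adds $4^{J-k+1}g\,\mathbf e_{3+l}$ to $\theta_i$. Its only effect is to raise $U_{iK}$ by $2g\,4^{k'-k}$ in the type-$l$ rounds of each phase $k'$. So $U_{iK}$ either lies in $[u_i-g,\,u_i-g/2]$ or is at least $u_i+g$. Every instance therefore has $\delta_{\min}\ge g/2>\Delta$.

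Assumption 1 holds, because $\|\theta_i\|^2\le\frac1{16}+\frac1{64}+\frac1{64}+\frac1{16}<\frac14$ for $i<N$, and $\|\theta_N\|^2\le(\frac9{32})^2+\frac1{64}+\frac19<\frac14$.

**Regret.** In every instance and round, the players $p_1,\dots,p_{N-1}$ have distinct favorite arms of positive utility. The stable matching gives them these arms, so their per-round regrets are nonnegative. In the base instance it also gives $a_K$ to $p_N$, who loses at least $1/12$ in each round without that arm.

Let $\mathcal R\ge0$ be the largest regret over all players and all these instances. We may assume $Q>1$, so each phase has at least $T/(2J)$ rounds. Let $n_{ilk}$ be the expected number of type-$l$ rounds of phase $k$ in which $p_i$ receives $a_K$, under the base instance. The regret of $p_N$ shows that
$$\sum_{i<N,\,l,\,k}n_{ilk}\le12\mathcal R.$$

By Lemma F.2, the divergence from the base instance to instance $(i,l,k)$, up to the end of phase $k$, equals $2g^2\sum_{k'\le k}16^{k'-k}n_{ilk'}$. Summed over all triples, this is at most $2g^2\cdot\frac{16}{15}\cdot12\mathcal R\le26g^2\mathcal R$. Fix a triple whose divergence is at most $26y$, where
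$$y=\frac{g^2\mathcal R}{(N-1)DJ}.$$

Let $\mathbb P$ and $\mathbb P'$ denote the base instance and this alternative. For a round $t$ of phase $k$, let $E_t$ be the event that $p_i$ receives $a_K$. The type $l_t$ is independent of the past, so the Bretagnolle–Huber inequality gives
$$\mathbb P(E_t\mid l_t=l)+\mathbb P'(E_t^c\mid l_t=l)\ge\tfrac12\exp(-26y).$$
Under $\mathbb P'$, each such round with $l_t=l$ and $E_t^c$ costs $p_i$ at least $g$. Multiply by $1/D$ and sum over the phase:
$$n_{ilk}+\frac{\mathcal R}g\ge\frac T{4JD}\exp(-26y).$$
Since $n_{ilk}\le12\mathcal R\le\mathcal R/g$, we obtain
$$\exp(34y)\ge8y\exp(26y)\ge\frac{Tg^3}{(N-1)D^2J^2}\ge Q .$$
Thus $y\ge(\log Q)/34$. Substituting $g=3\Delta$ gives the theorem. ∎

## C Proof of Theorem 3.3 and Corollary 3.4

Let $R_e=n_e\int\rho_e\,d\mathcal D$. This quantity is determined at the start of epoch $e$. Given the history at that time, $\hat R_e$ is a sum of independent $[0,1]$-valued variables with total mean $R_e$, so its variance is at most $R_e$. We also have
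$$h_e\le1+\hat R_e/(64Nd).\tag{2}$$
Say that epoch $e$ *fails* at $X$ if it covers $X$ but $\|\hat U-U\|_{\max}>\gamma_e$ there. By Fact 1, a vote from an epoch that does not fail is for the player-optimal stable matching.

**Step 1: reduction to $R_e$.** Fix $X$, and consider the matching that the rule in step 4 of Algorithm 3 chooses in epoch $e$, with its index $z$. If $z<e$, the counter is positive at $z+1,\dots,e$. Hence more than half of the epochs $z,\dots,e-1$ vote. If the chosen matching is not player-optimal, at least half of these votes come from failing epochs. At least $(e-z)/4$ of these epochs then fail, which is also true when $z=e$.

Now fix $z$. The event $s_z(X)=0$ is determined before epoch $z$. There are at most $2^{e-z}$ possible sets of failing epochs. By Lemma C.1 below,
$$\mathbb P\big(s_z(X)=0\text{ and at least }(e-z)/4\text{ of these epochs fail}\big)\le\mathbb P(s_z(X)=0)\,2^{e-z}\,2^{-3(e-z)}\le4^{-(e-z)}\,\mathbb E\rho_z(X).$$
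The contexts of epoch $e$ are independent of the earlier epochs. The expected number of rounds of epoch $e$ in which the rule errs is therefore at most
$$2n_e\sum_{z\le e}4^{-(e-z)}\frac{\mathbb ER_z}{n_z}=2\sum_{z\le e}2^{-(e-z)}\,\mathbb ER_z .$$
By Lemma C.1 and (2), the epoch has at most $\min\{n_e,4Nd\}+\hat R_e/16$ explorations. Round $T$ lies in epoch $E=\lfloor\log_2(T+1)\rfloor$, so
$$Reg_i(T)\le\sum_{e\le E}\big(\min\{n_e,4Nd\}+5\,\mathbb ER_e\big).\tag{3}$$

**Step 2: a recursion for $R_e$.** Fix $\Delta\in(0,1]$, and put $H=256L/\Delta^2$ and $B=128NdH$.

Suppose first that $h_e>H$, so that $4\gamma_e<\Delta$. If the epoch covers $X$, does not fail at $X$, and $\delta_{\min}(X)\ge\Delta$, then it votes on $X$. In all cases $\rho_{e+1}\le\min\{1,16\rho_e\}$. Therefore
$$\rho_{e+1}\le\tfrac1{16}\rho_e+16\rho_e\mathbf 1\{\text{fails}\}+\mathbf 1\{\text{not covered}\}+\mathbf 1\{\delta_{\min}<\Delta\}.$$
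Condition on the history up to the midpoint of the epoch. By Lemma C.1, (2) and $n_{e+1}=2n_e=2^e$, the conditional mean of $R_{e+1}$ is at most
$$\tfrac14R_e+16Ndh_e+2^eF(\Delta)\le\tfrac14R_e+\tfrac14\hat R_e+16Nd+2^eF(\Delta).$$

Suppose instead that $h_e\le H$. Then $\hat R_e\le B$, and we use $R_{e+1}\le32R_e$. Condition on the history at the start of the epoch. If $R_e\ge2B$, Chebyshev's inequality gives $\mathbb P(\hat R_e\le B)\le4/R_e$. It follows that $\mathbb E[R_e\mathbf 1\{h_e\le H\}]\le2B$.

Adding the two cases,
$$\mathbb ER_{e+1}\le\tfrac12\mathbb ER_e+2^eF(\Delta)+16Nd+64B,$$
and $16Nd+64B=O(S/\Delta^2)$. For $\Delta>1$ we have directly $R_{e+1}\le2^e=2^eF(\Delta)$. Taking the infimum over $\Delta$ gives
$$\mathbb ER_{e+1}\le\tfrac12\mathbb ER_e+O(\Psi(2^e)).$$

Finally, $R_1=1$ and $\Psi(n)\ge\min\{n,S\}$. Summing the recursion gives $\sum_{e\le E}\mathbb ER_e=O(\sum_{e\le E}\Psi(2^e))$. Also $\min\{n_e,4Nd\}=O(\Psi(2^e))$. Substituting both into (3) proves the theorem.

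**Step 3: the corollary.** For the first claim, use $\Delta=\Delta_{\min}/2$ in every term. For the second, $\Delta=\min\{\Delta_0,(S/(cn))^{1/3}\}$ gives
$$\Psi(n)\le2S/\Delta^2\le2S^{1/3}(cn)^{2/3}+2S/\Delta_0^2.$$
Sum this over $n=2,4,\dots,2^E$. ∎

**Lemma C.1.** *Condition on the history up to the midpoint of epoch $e$. Then:*

- *the epoch explores at most $4Ndh_e$ times;*
- *an independent $X\sim\mathcal D$ is not covered with probability at most $8Ndh_e/n_e$;*
- *for each fixed $X$, the epoch fails at $X$ with probability at most $2^{-12}$.*

*Proof.* Write $h=h_e$ and $n=n_e$. At most $h-1$ discounts precede the last exploration, so Lemma A.1(a) gives the first claim.

By Lemma A.1(c), the expected number of tuples among $A^{(1)},\dots,A^{(h)}$ that $X$ triggers is at most $(h/n)\cdot4Ndh$. This number exceeds $h/2$ with probability at most $8Ndh/n$. Otherwise Lemma A.1(b) gives $V_i\succeq\frac12\sum_rA_i^{(r)}\succeq\frac h4x_jx_j^\top$ for all $i,j$, so $X$ is covered.

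Coverage depends only on the contexts. For a covered $X$, apply Lemma A.1(d) with $u=L$. All errors are at most $\frac2{\sqrt h}(\frac12+\sqrt{2L})\le\gamma_e$, except with probability $2NK\exp(-L)=2^{-12}$. ∎

## D Proof of Theorem 4.1

Let $G_t$ be the event that $|\hat U_{ij}-U_{ij}|\le w_{ij}$ for all $i,j$ in round $t$. It is determined before the lottery of that round. Lemma F.1 with $\zeta=1/(NT)$ and the Cauchy–Schwarz inequality give $\mathbb P(G_t^c)\le1/T$. The rounds where $G_t$ fails thus contribute at most $1$ in total.

On $G_t$, write $\mathbf 1_P$ for the indicator of $(i,j)\in P$, and $U^+=\max\{U,0\}$. Checking pairs inside and outside $P$ separately gives
$$U_{ij}^+\le\bar U_{ij}\le U_{ij}^++2v,\qquad U_{ij}\mathbf 1_P\ge\max\{U_{ij},\ \bar U_{ij}-2w_{ij}\mathbf 1_P\}.\tag{4}$$
The quantity $U_{ij}\mathbf 1_P$ is the mean reward of $p_i$ when step 2 or 3 selects the pair $(i,j)$. Let $\omega_t$ be the largest width of a pair actually played in round $t$, or $0$ if no pair is played.

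**Rounds of step 1.** Put $m=64\lambda/(\Delta-\varepsilon)^2$. The pair played has $\|x_j\|^2_{V_i^{-1}}>1/m$. This remains true if $V_i$ is replaced by the smaller regularized Gram matrix of the step-1 samples alone. The proof of Lemma A.1(a) with $q=1$ then bounds the number of these rounds by $4Ndm(1+\log(m/\lambda))$. This is the first term of the theorem.

**Rounds of step 2, on $G_t$.** Here $\delta_{\min}>\varepsilon$, so $\varepsilon$-stability coincides with stability. By Fact 1, $\mathrm{GS}(\hat U)$ assigns $p_i$ an arm $a_j$ with $U_{ij}=U_i^*=U_i^\varepsilon$. If $\delta_{\min}>\Delta$, the regret is nonpositive by (4). Otherwise the benchmark is $\alpha U_{ij}\le\bar U_{ij}$, and (4) bounds the regret by $2\omega_t$.

**Rounds of step 3, on $G_t$.** Here $\delta_{\min}\le\varepsilon+4w\le\Delta$, so the benchmark is $\alpha U_i^\varepsilon$. Let $\tau=\varepsilon+2v$. If $U_{ij}\le U_{ij'}+\varepsilon$, the same inequality holds for $U^+$, and (4) gives $\bar U_{ij}\le\bar U_{ij'}+\tau$. Hence every $\varepsilon$-stable matching for $U$ is $\tau$-stable for $\bar U$.

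By Lemma D.1 below, $p_i$ appears in exactly one of $\nu_1,\dots,\nu_M$, with an arm $a_j$ such that $\bar U_{ij}\ge U_i^\varepsilon-(M-1)\tau$. By (4), its mean reward is at least $\bar U_{ij}-2v$ in that slot, and at least $-2v$ in slot $0$. Since $\alpha=1/(M+1)$, its expected reward is at least
$$\alpha\big(U_i^\varepsilon-(M-1)(\varepsilon+2v)-4v\big)\ge\alpha U_i^\varepsilon-\varepsilon-2v .$$
Let $\mathbb E_t$ denote expectation over the lottery of round $t$. Slot $0$ ensures that $\mathbb E_t\omega_t^2\ge\alpha v^2$.

**Summation.** On $G_t$, the conditional regret in steps 2 and 3 is thus at most
$$\Big(\varepsilon+2\sqrt{\mathbb E_t\omega_t^2/\alpha}\Big)\mathbf 1\{\delta_{\min}(t)\le\Delta\}.$$
Applying Lemma F.1 to each player gives $\sum_t\omega_t^2\le N\cdot4\lambda\cdot2d\log(1+T)\le8N\lambda^2$. By the Cauchy–Schwarz inequality, these rounds contribute at most $\varepsilon T_\Delta+6\lambda\sqrt{NT_\Delta/\alpha}$.

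In the same rounds, both $v$ and $\omega_t$ are at most $(\Delta-\varepsilon)/4$. This gives the other term in the minimum. ∎

**Lemma D.1.** *Suppose $2^M>N$, and let $\mu$ be $\tau$-stable for $W$. Then $\mathrm{Rep}(W,\tau)$ assigns each player $p_i$ a copy of an arm $a_j$ with $W_{ij}\ge W_{i\mu(i)}-(M-1)\tau$.*

*Proof.* We identify players with their indices. It suffices to show that no player $i$ is ever rejected by $(\mu(i),M)$. Its final copy $(j,r)$ then satisfies $W_{ij}-r\tau\ge W_{i\mu(i)}-M\tau$.

Suppose that some player $i_0$ is rejected by $(\mu(i_0),M)$. Run the proposals one at a time, and freeze the process just after this rejection. At that moment no copy holds $i_0$.

Say that $i$ has *order* $k$ if it has been rejected by $(\mu(i),r)$ for all $1\le r\le k$. The player $i_0$ has order $M$. Draw an edge $i\to i'$ if a copy of $\mu(i)$ holds $i'$. Every vertex has in-degree at most one, and $i_0$ has in-degree zero. The vertices reachable from $i_0$ therefore form a rooted tree.

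Let $i$ have order $k$, and let $r\le k$. The copy $(\mu(i),r)$ holds a player $i_r$ whom it prefers to $i$. By $\tau$-stability, $W_{i_r\mu(i)}\le W_{i_r\mu(i_r)}+\tau$. For every $r'<r$, it follows that
$$W_{i_r\mu(i_r)}-r'\tau\ge W_{i_r\mu(i)}-r\tau .$$
Ties favor the smaller index, so $i_r$ ranks $(\mu(i_r),r')$ above the copy that holds it. It must therefore have been rejected by $(\mu(i_r),r')$. Thus $i_r$ has order $r-1$.

The children $i_1,\dots,i_k$ are distinct. By induction, a tree vertex of order $k$ roots a subtree of size at least $1+\sum_{r=1}^k2^{r-1}=2^k$. At the root this gives $N\ge2^M$, a contradiction. ∎

## E Proof of Theorem 4.2

Since $N\ge10$, we have $1/N\le\alpha/2$. Let $x_1=\mathbf e_1$ and $x_j=0$ for $j>1$. Then $\delta_{\min}=0$ in every round. The noise is standard Gaussian. Let $n_i$ be the number of rounds in which $p_i$ receives $a_1$.

First let $\theta_i=\varepsilon\mathbf e_1$ for all $i$. Every matching of all the players is $\varepsilon$-stable, so $U_i^\varepsilon=\varepsilon$. Some player has $\mathbb En_i\le T/N$, and its regret is at least $\varepsilon(\alpha-1/N)T\ge\alpha\varepsilon T/2$.

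Next let $\mathbb E_0$ refer to the instance in which all parameters are zero, and choose $i$ with $\mathbb E_0n_i\le T/N$. Change $\theta_i$ to $\gamma\mathbf e_1$, where $\gamma=\frac\alpha2\sqrt{N/T}\le\frac12$. Any matching of all the players that gives $a_1$ to $p_i$ is then stable, so $U_i^\varepsilon=\gamma$.

The divergence between the two instances is at most $\gamma^2T/(2N)=\alpha^2/8$. By Pinsker's inequality, the new instance has $\mathbb En_i\le T/N+\alpha T/4\le3\alpha T/4$. The regret of $p_i$ is therefore at least $\gamma\alpha T/4=\alpha^2\sqrt{NT}/8$. ∎

## F Technical Lemmas

**Lemma F.1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10–11). *Consider ridge regression with parameter $\lambda\ge1$ on at most $T$ predictable vectors $x_s$ of norm at most $1$. Suppose the noise is conditionally $1$-subgaussian and $\|\theta\|\le1/2$. Let $V_s$ and $\hat\theta_s$ be the regularized Gram matrix and the estimate before sample $s$. Then $\sum_s\|x_s\|^2_{V_s^{-1}}\le2d\log(1+T)$. Moreover, with probability at least $1-\zeta$, for all $s$,*
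$$\|\hat\theta_s-\theta\|_{V_s}\le\sqrt{d\log(1+T)+2\log(1/\zeta)}+\sqrt\lambda/2 .$$

**Lemma F.2** (Lattimore and Szepesvári, 2020, Chapters 14–15). *For probability measures $\mathbb P,\mathbb P'$ and any event $E$, the Bretagnolle–Huber and Pinsker inequalities state that*
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P')),\qquad|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}.$$
*Suppose $\mathbb P$ and $\mathbb P'$ are the laws of the first $n$ rounds of one policy on two instances with utilities $U$ and $U'$. If the instances have the same context law and standard Gaussian noise, the chain rule gives*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\,\mathbb E_{\mathbb P}\sum_{t\le n}\sum_{(i,j)\in\mu_t}\big(U_{ij}(t)-U'_{ij}(t)\big)^2 .$$
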